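# The Sharp Comparison of Max-$k$-Cut and Max-$l$-Cut via the Euclidean Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the following question: if the total weight $W$ and the optimal Max-$k$-Cut value $M_k$ of a graph are known, how small can its optimal Max-$l$-Cut value $M_l$ be? From a rounding lemma for complex quadratic maximization, Huang and Zhang [10] deduced that $M_3\ge \frac12W+\frac13M_2$ for weights of arbitrary sign. For all $k,l\ge2$ and real weights, we determine the best lower bound on $M_l$ that depends only on $W$ and $M_k$. The bound is nonlinear in general, is computed by a deformation of the Euclidean algorithm, and is attained in the limit of large graphs. It yields the closure of the set of all triples $(W,M_k,M_l)$. For the surplus $s_k=M_k-(1-\frac1k)W$, the best constant in $s_l\ge\gamma s_k$ is $\sum a^2(a-1)/((k-1)l^2)$, where $a$ runs over the side lengths of the squares in Euclid's dissection of a $k\times l$ rectangle. This constant is already optimal for unweighted graphs. We also find the corresponding constant for traceless Hermitian forms over the $k$-th and $l$-th roots of unity, $l\ge3$.

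**Keywords:** Max-$k$-Cut, randomized rounding, indefinite quadratic programming, Euclidean algorithm.

**MSC subject classification:** 90C20, 90C27, 05C35.

## 1 Introduction

The Max-$k$-Cut problem asks for a partition of the vertices of a weighted graph into at most $k$ classes that maximizes the weight of the edges between different classes. Goemans and Williamson [8] treated the case $k=2$ by semidefinite programming, and Frieze and Jerrum [7] extended the method to every $k$. Goemans and Williamson [9] later wrote Max-3-Cut as the maximization of a Hermitian form over the cube roots of unity. Thus Max-2-Cut and Max-3-Cut maximize the same form, up to scaling, over two different alphabets.

Huang and Zhang [10] studied indefinite Hermitian forms over the $m$-th roots of unity, extending work of Charikar and Wirth [3]. One of their lemmas rounds points of the unit disc to roots of unity. Applying it to an optimal 2-cut, they obtained, as relation (3) of their 2005 report,
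$$M_3\ \ge\ \tfrac12W+\tfrac13M_2. \tag{1}$$
Here $W$ is the total weight, $M_k$ is the optimal Max-$k$-Cut value, and the weights may have either sign. This raises the question of exactly what $W$ and $M_k$ imply about $M_l$.

Some comparisons are classical. For $l\ge k$ one has $M_l\ge M_k$. For $l<k$, merging the classes at random into $l$ nearly equal groups gives $M_l\ge(1-\tau)M_k$, where $\tau$ is the proportion of pairs of classes that are merged; see Locke [13] and Andersen, Grant and Linial [1]. Färnqvist, Jonsson and Thapper [5] studied such optimal ratios for general target graphs. Changes in the number of classes are also a tool for bounding the surplus over a random cut, as in Conlon, Fox, Kwan and Sudakov [4] and in Fox, Himwich and Mani [6, Section 5]. Nakajima and Živný [15] considered the algorithmic problem of finding a good $l$-cut when a good $k$-cut is promised but not given. To our knowledge, the exact dependence on the pair $(W,M_k)$ has not been determined, even for $k=2$ and $l=3$.

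We determine it for all $k,l\ge2$, with no restriction on the number of vertices. The sharp form of (1) is
$$M_3\ \ge\ \begin{cases} W^2/(2W-M_2), & W>0,\ \ \frac12W\le M_2\le\frac23W,\\[2pt] (W+3M_2)/4, & W>0,\ \ \frac23W\le M_2\le W,\\[2pt] M_2, & M_2\ge W.\end{cases} \tag{2}$$
The best linear improvement of (1) that is tight at $M_2=\frac12W$ is $M_3\ge\frac49(W+M_2)$.

For special pairs, such as $l=2$ or $l$ a multiple of $k$, the optimal conversion is a familiar merging or splitting of classes. In general it is the solution of a nonconvex quadratic program over $k\times l$ matrices. Our main step shows that an optimal matrix contains a diagonal block of the largest possible size. Eliminating this block leaves a program of the same type, with new coefficients and with the smaller dimension subtracted from the larger. This is how the Euclidean algorithm enters.

Section 2 derives the sharp bound and the joint range of $(W,M_k,M_l)$. Section 3 compares surpluses, first for two values of $k$ and then for all values, and finally returns to Hermitian forms. The diagonal block lemma is proved in the appendix.

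**Notation.** Graphs are finite and loopless, with real edge weights. A *simple* graph has all weights in $\{0,1\}$. Throughout, $k,l\ge2$. For a matrix $X$, we write $r_a$ for its row sums, $c_j$ for its column sums, and $\|X\|^2$ for the sum of its squared entries. A nonnegative matrix is *stochastic* if every $r_a$ equals 1.

## 2 Max-$k$-Cut versus Max-$l$-Cut

Call a pair $(W,M)$ *$k$-admissible* if $M\ge\max\{0,(1-\frac1k)W\}$. In terms of the uncut weight $U:=W-M$, this means $M\ge0$ and $M\ge(k-1)U$. The trivial partition and a uniformly random partition show that $(W,M_k)$ is always $k$-admissible.

Suppose that we are given a $k$-cut of value $M$ and a stochastic $k\times l$ matrix $P$. Draw a uniformly random permutation $\pi$ of the classes. Then label the vertices independently, giving a vertex of class $a$ the label $j$ with probability $P_{\pi(a),j}$. Two distinct vertices receive the same label with probability
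$$\alpha(P)=\frac{\|P\|^2}{k}\qquad\text{or}\qquad \beta(P)=\frac{\sum_jc_j^2-\|P\|^2}{k(k-1)},$$
according as their classes agree or differ. The best choice of $P$ therefore solves the relabeling problem
$$\text{(RQP)}\qquad \min\ \ U\alpha(P)+M\beta(P)\qquad\text{s.t. } P\in\mathbf R^{k\times l}\text{ is stochastic}.$$
Denote its optimal value by $v(\mathrm{RQP})$, and put $L_{k,l}(W,M):=W-v(\mathrm{RQP})$. This function is continuous, and we have shown that every graph satisfies
$$M_l\ge L_{k,l}(W,M_k). \tag{3}$$

The matching examples are block graphs. Their cuts are described by fractional partitions, as is standard for dense graphs [2].

**Lemma 2.1** *Fix $k$, $W$ and $M$. Let $G_n$ have $k$ classes of $n$ vertices, with weight $(k-1)U$ on each pair inside a class and weight $M$ on every other pair. Put $N_n=\binom k2n^2$. Then, for every $l$,*
$$W(G_n)/N_n\to W,\qquad M_l(G_n)/N_n\to L_{k,l}(W,M).$$
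*If $W=1$ and $1-\frac1k\le M\le1$, then the same limits hold for a sequence of simple graphs.*

**Proof.** Given a labeling, let $P_{aj}$ be the fraction of class $a$ that has label $j$. The uncut weight is
$$N_n\big(U\alpha(P)+M\beta(P)\big)-\tfrac12k(k-1)nU.$$
These matrices $P$ become dense among the stochastic matrices as $n\to\infty$. This gives the second limit, and the constant labeling gives the first.

Under the additional assumption, all weights lie in $[0,1]$. Keep each edge independently with probability equal to its weight. By Hoeffding's inequality, the uncut weight of a fixed labeling deviates from its mean by more than $n^{7/4}$ with probability at most $2\exp(-4n^{3/2}/k^2)$. There are $l^{kn}$ labelings, so by the Borel–Cantelli lemma the limits hold almost surely for every $l$. □

It remains to solve (RQP). We embed it in a family of problems without equality constraints. Let $A,B>0$ satisfy $\mu:=A+B-1\ge0$. For a $p\times q$ matrix $X$, define
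$$\begin{aligned}E_{A,B}(X)&=A\sum_ar_a^2+B\sum_jc_j^2-\mu\|X\|^2\\ &=\|X\|^2+A\sum_a\sum_{i\ne j}X_{ai}X_{aj}+B\sum_j\sum_{a\ne b}X_{aj}X_{bj},\end{aligned}$$
and consider the free problem
$$\text{(FQP)}\qquad \max\ \ f_{A,B}(X):=2\sum_{a,j}X_{aj}-E_{A,B}(X)\qquad\text{s.t. } X\in\mathbf R_+^{p\times q}.$$
The maximum is attained, since $E_{A,B}(X)\ge\|X\|^2$ for $X\ge0$. At an optimal solution, the quantities
$$g_{aj}:=Ar_a+Bc_j-\mu X_{aj}=X_{aj}+A(r_a-X_{aj})+B(c_j-X_{aj})$$
satisfy the first-order conditions
$$g_{aj}\ge1,\qquad\text{with equality if }X_{aj}>0. \tag{4}$$
In particular, all entries of an optimal solution are at most 1.

Because (FQP) is not concave in general, these conditions do not suffice. We supplement them with an exchange that preserves the row and column sums.

**Lemma 2.2** *Let $X\ge0$, and let $u=X_{bj}>0$ be a largest entry of row $b$. If $u<c_j\le r_b$, then some $X'\ge0$ with the same row and column sums satisfies $\|X'\|^2>\|X\|^2$.*

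**Proof.** Put $\delta=c_j-u>0$. Since $r_b-u\ge\delta$, we can choose $y_i\in[0,X_{bi}]$, $i\ne j$, with sum $\delta$. For $a\ne b$ and $i\ne j$, set
$$X'_{bj}=u+\delta,\quad X'_{aj}=0,\quad X'_{bi}=X_{bi}-y_i,\quad X'_{ai}=X_{ai}+X_{aj}y_i/\delta.$$
All row and column sums are preserved. The sum of squares in column $j$ grows by at least $(u+\delta)^2-u^2-\delta^2=2u\delta$. In the rest of row $b$ it falls by $\sum_i(2X_{bi}y_i-y_i^2)<2u\delta$. No other entry decreases. □

The next lemma is the key to the solution. Its proof is given in Appendix A.

**Lemma 2.3** *If $1\le p\le q$ and $A<1$, then (FQP) has an optimal solution of the form $(D\ \ Y)$, where $D$ is a diagonal $p\times p$ matrix.*

Define $C(p,q;A,B)$ recursively. It is $0$ if $pq=0$, and it is $C(q,p;B,A)$ if $p>q\ge1$. For $1\le p\le q$, let
$$C(p,q;A,B)=\begin{cases}p, & A\ge1,\\[4pt] p+\dfrac{1-A}{1+A}\;C\Big(p,\,q-p;\ \dfrac A{1+A},\ \dfrac B{1-A^2}\Big), & A<1.\end{cases} \tag{5}$$
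The dimensions follow the subtractive Euclidean algorithm, which stops early if the current coefficient $A$ is at least 1.

**Lemma 2.4** *The optimal value of (FQP) is $C(p,q;A,B)$.*

**Proof.** We use induction on $p+q$. By transposition, assume that $1\le p\le q$. If $A\ge1$, then $f_{A,B}(X)\le\sum_a(2r_a-r_a^2)\le p$, with equality for $X=(I_p\ \ 0)$.

Let $A<1$, and put $A'=A/(1+A)$ and $B'=B/(1-A^2)$. Then $A'+B'-1=\mu/(1-A^2)\ge0$. By Lemma 2.3, it suffices to consider $X=(\mathrm{Diag}(d)\ \ Y)$. If $Y$ has row sums $\rho_a$, then
$$E_{A,B}(Y)-A^2\sum_a\rho_a^2=(1-A^2)E_{A',B'}(Y).$$
Hence, with $Y'=(1+A)Y$,
$$\begin{aligned}f_{A,B}(X)&=\sum_a\big(2d_a(1-A\rho_a)-d_a^2\big)+f_{A,B}(Y)\\ &\le\sum_a(1-A\rho_a)^2+f_{A,B}(Y)\ =\ p+\frac{1-A}{1+A}\,f_{A',B'}(Y').\end{aligned}$$
This proves the upper bound.

Conversely, let $Y'$ maximize $f_{A',B'}$. Since $A'<1$, condition (4) shows that its row sums are at most $1/A'$. Thus $d_a:=1-A\rho_a$ is nonnegative, and this choice gives equality. □

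**Theorem 2.5** *Write $k=hl+p$ with integers $h\ge0$ and $0\le p<l$, and put $\tau=\frac{h(k+p-l)}{k(k-1)}$. For a $k$-admissible pair $(W,M)$ with $U=W-M$,*
$$L_{k,l}(W,M)=\begin{cases}(1-\tau)M, & U\le0,\\[4pt] (1-\tau)M+\dfrac U{2k}\;C\Big(p,\,l-p;\ \dfrac12,\ \dfrac M{2(k-1)U}\Big), & U>0.\end{cases} \tag{6}$$
*Every graph satisfies $M_l\ge L_{k,l}(W,M_k)$. Conversely, for every $k$-admissible pair $(W,M)$, the point $(W,M,L_{k,l}(W,M))$ is a limit of triples $(W(G),M_k(G),M_l(G))$. If $W=1$ and $M\le1$, then one may use simple graphs, with each triple divided by the number of edges.*

**Proof.** Suppose first that $U\le0$. The function $\beta$ is affine in each row of $P$, so its minimum is attained at a 0–1 matrix. Among these, the minimum occurs when every column sum is $h$ or $h+1$, and it equals $\tau$. Such a matrix also has the largest possible value $\alpha=1$. Thus $v(\mathrm{RQP})=U+\tau M$.

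Now let $U>0$, and put $\theta=M/((k-1)U)\ge1$. The objective of (RQP) is $\frac UkT(P)$, where
$$T(X)=\|X\|^2+\theta\Big(\sum_jc_j^2-\|X\|^2\Big).$$
Let $t(n)$ be the minimum of $T$ over stochastic $n\times l$ matrices, with $t(0)=0$.

We first transfer Lemma 2.3 to this problem. For $\lambda>\theta$, put $A=\lambda/(1+\lambda)$ and $B=\theta/(1+\lambda)$. Then $A,B<1$, $A+B\ge1$, and
$$T(X)+\lambda\sum_a(r_a-1)^2=\lambda n-\frac{\lambda^2}{1+\lambda}\,f_{A,B}(X/A).$$
By Lemma 2.3 or its transpose, the left side has a minimizer $X_\lambda\ge0$ whose leading square block of order $\min\{n,l\}$ is diagonal. Comparison with a stochastic matrix gives $T(X_\lambda)\le t(n)$ and $\sum_a(r_a-1)^2\le t(n)/\lambda$. Any limit point as $\lambda\to\infty$ is therefore a stochastic minimizer of $T$ with a diagonal leading block.

If $n\ge l$, this block is $I_l$, and consequently $t(n)=l+2\theta(n-l)+t(n-l)$. Iteration gives
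$$t(k)=hl+\theta h(k+p-l)+t(p).$$
If $n=p>0$, the minimizer has the form $(D\ \ Y)$ with $D_{aa}=1-\rho_a$, where the $\rho_a$ are the row sums of $Y$. Its value is
$$\sum_a(1-\rho_a)^2+T(Y)=p-\tfrac12f_{1/2,\,\theta/2}(2Y).$$
By (4), the constraints $\rho_a\le1$ hold automatically when $2Y$ maximizes $f_{1/2,\theta/2}$. Lemma 2.4 now gives $t(p)=p-\frac12C(p,l-p;\frac12,\frac\theta2)$, which also holds for $p=0$. Substitution into $L_{k,l}=W-\frac Ukt(k)$ proves (6).

The inequality is (3). Finally, (6) gives $L_{k,k}(W,M)=M$, so the converse follows by applying Lemma 2.1 with $k$ labels and with $l$ labels. □

The proofs construct an optimal $P$ from $W$ and $M$ by rational operations. The initial cut need not be optimal. For fixed $k$ and $l$, the method of conditional expectations converts any $k$-cut of admissible value $M$, in polynomial time, into an $l$-cut of value at least $L_{k,l}(W,M)$.

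### 2.1 Explicit cases

For $(k,l)=(2,3)$ we have $\tau=0$ and $C(2,1;\frac12,B)=\max\{1,2/(1+B)\}$, which gives (2). For $(k,l)=(3,2)$ we have $\tau=\frac13$ and $C(1,1;\frac12,B)=1$, which gives
$$M_2\ge\max\{\tfrac23M_3,\ \tfrac16W+\tfrac12M_3\}. \tag{7}$$

Longer runs of the Euclidean algorithm produce further pieces, and the breakpoints can be irrational. For $(k,l)=(3,5)$,
$$1-L_{3,5}(1,1-x)=\begin{cases}\dfrac{2x}3, & 0\le x\le\frac15,\\[8pt] \dfrac{x(5+7x)}{6(1+3x)}, & \frac15\le x\le\frac1{1+2\sqrt2},\\[10pt] \dfrac{x(21x^2+14x-3)}{3(23x^2+2x-1)}, & \frac1{1+2\sqrt2}\le x\le\frac13.\end{cases}$$
If a simple graph can be made 3-colorable by deleting a fraction $x$ of its edges, this is the sharp upper bound on the fraction needed to make it 5-colorable.

### 2.2 The joint range of the two optimal values

Applied in both directions, Theorem 2.5 gives a complete description.

**Theorem 2.6** *The closure of the set of triples $(W,M_k,M_l)$ of real-weighted graphs consists of the triples $(W,M,N)$ such that $(W,M)$ is $k$-admissible, $(W,N)$ is $l$-admissible, and*
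$$N\ge L_{k,l}(W,M),\qquad M\ge L_{l,k}(W,N).$$
*For simple graphs with at least one edge, the closure of the set of pairs $(M_k/W,M_l/W)$ is obtained by imposing in addition $W=1$ and $M,N\le1$.*

**Proof.** The conditions are necessary by Theorem 2.5. Both closures are convex, because $W$, $M_k$ and $M_l$ are additive under disjoint union.

Let $(W,M,N)$ satisfy the conditions. The function $L_{l,k}(W,\cdot)$ is continuous and tends to infinity, so there is an $N'\ge N$ with $L_{l,k}(W,N')=M$. By Theorem 2.5, both $(W,M,N')$ and $(W,M,L_{k,l}(W,M))$ belong to the first closure. Our triple lies between them.

The second closure contains $(1,1)$, from a single edge, and $(1-\frac1k,1-\frac1l)$, from large complete graphs. It therefore contains the segment joining these points. A permitted pair $(M,N)$ below the segment lies vertically between it and $(M,L_{k,l}(1,M))$. A permitted pair above the segment lies horizontally between it and $(L_{l,k}(1,N),N)$. These endpoints belong to the closure by Theorem 2.5. □

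In particular, (2), (7) and admissibility describe the closed range of $(W,M_2,M_3)$.

## 3 Comparison of surpluses

The surplus $s_k=M_k-(1-\frac1k)W$ is the advantage of an optimal $k$-cut over a random one. In this notation, (1) reads $s_3\ge\frac13s_2$. We now find the best constant for every $k$ and $l$.

Cut a largest possible square from one end of a $k\times l$ rectangle, and repeat on the remaining rectangle until nothing is left. Let $a_1,a_2,\dots$ be the side lengths of the squares, so that $\sum_ia_i^2=kl$. Define
$$\gamma(k,l)=\frac{\sum_ia_i^2(a_i-1)}{(k-1)\,l^2}.$$

We need the maximum of a sum of squares under fixed uniform margins. Problems of this type occur for contingency tables [11], and the optimizer below is the matrix produced by the greedy coupling rule of [12]. Its optimality follows at once from Lemma 2.2.

**Lemma 3.1** *Among nonnegative $k\times l$ matrices with row sums $l$ and column sums $k$, the maximum of $\|X\|^2$ is $\sum_ia_i^3$.*

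**Proof.** Denote the corresponding maximum for $p\times q$ matrices by $S(p,q)=S(q,p)$, with $S(p,0)=0$. Let $1\le p\le q$. By Lemma 2.2, a largest entry of each row of a maximizer is the only positive entry of its column, and hence equals $p$. Deleting these $p$ columns leaves a $p\times(q-p)$ matrix with row sums $q-p$ and column sums $p$. Any such matrix can be extended in this way, so $S(p,q)=p^3+S(p,q-p)$. □

**Theorem 3.2** *Every real-weighted graph satisfies $s_l\ge\gamma(k,l)\,s_k$. The constant is best possible, even for simple graphs. More precisely, for each $k$ and $K$ there is a sequence of simple graphs along which $s_l/s_k\to\gamma(k,l)$ for all $2\le l\le K$.*

**Proof.** If $M=(1-\frac1k)W+s$, then the objective of (RQP) equals
$$\frac Wl+W\Delta(P)-s\big(\alpha(P)-\beta(P)\big),\qquad \Delta(P):=\frac1{k^2}\sum_j\Big(c_j-\frac kl\Big)^2. \tag{8}$$
When $\Delta(P)=0$, the matrix $lP$ has the margins of Lemma 3.1, and
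$$\alpha(P)-\beta(P)=\frac{\|lP\|^2-kl}{(k-1)l^2}.$$
The maximum of $\alpha-\beta$ subject to $\Delta=0$ is therefore $\gamma(k,l)$. Using a maximizer in (8) proves the inequality.

For sharpness, take $W=1$ and $s=\varepsilon\in(0,1/k]$, and let $P_\varepsilon$ solve (RQP). Along the simple graphs of Lemma 2.1, which do not depend on $l$,
$$\frac{s_l}{s_k}\ \longrightarrow\ \alpha(P_\varepsilon)-\beta(P_\varepsilon)-\frac{\Delta(P_\varepsilon)}\varepsilon.$$
The limit is nonnegative and $\alpha-\beta\le1$, so $\Delta(P_\varepsilon)\le\varepsilon$. Every limit point of $P_\varepsilon$ as $\varepsilon\to0$ thus has $\Delta=0$. It follows that the displayed limit, which is at least $\gamma(k,l)$, tends to $\gamma(k,l)$. A diagonal sequence completes the proof. □

The first values of $\gamma(k,l)$ are as follows.

| | $l=2$ | $l=3$ | $l=4$ | $l=5$ |
|---|---|---|---|---|
| $k=2$ | 1 | 4/9 | 1/2 | 8/25 |
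| $k=3$ | 1/2 | 1 | 9/16 | 11/25 |
| $k=4$ | 2/3 | 2/3 | 1 | 16/25 |
| $k=5$ | 1/2 | 11/18 | 3/4 | 1 |

### 3.1 The sequence of all surpluses

The constants satisfy
$$\tfrac12\min\{1,k/l\}\ \le\ \gamma(k,l)\ \le\ \min\{1,k/l\}. \tag{9}$$
The upper bound follows from $\sum_ia_i^2(a_i-1)\le kl(\min\{k,l\}-1)$. For the lower bound, we keep only the largest squares. If $l\ge k$, there are $\lfloor l/k\rfloor\ge l/(2k)$ squares of side $k$. If $l\le k$, there are $h=\lfloor k/l\rfloor$ squares of side $l$, and $k-1\le hl+l-2\le2h(l-1)$.

Call a sequence $(\sigma_l)$ *regular* if $\sigma_l$ is nonincreasing and $l\sigma_l$ is nondecreasing. Up to absolute factors, regularity is the only constraint on a finite sequence of surpluses.

**Theorem 3.3** *For every real-weighted graph there is a regular sequence with $\frac12\sigma_l\le s_l\le\sigma_l$ for all $l\ge2$. Conversely, for every positive regular sequence $\sigma_2,\dots,\sigma_K$, there are a simple graph and a number $t>0$ with $\frac15\sigma_l\le ts_l\le\sigma_l$ for $2\le l\le K$.*

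**Proof.** For the first assertion, take $\sigma_l=\sup_k\min\{1,k/l\}s_k$, and use Theorem 3.2 and (9).

For the second, we use the usual concave majorant argument. The function $\psi(x)=\min_{2\le k\le K}\sigma_k(k+x)$ is concave and increasing. Regularity gives $l\sigma_l\le\psi(l)\le2l\sigma_l$ for $2\le l\le K$. Interpolate linearly between $(0,0),(2,\psi(2)),\dots,(K,\psi(K))$, and continue by a constant. The resulting function is concave and nondecreasing, so it equals $\sum_{k=2}^Kb_k\min\{k,x\}$ for some $b_k\ge0$. By (9),
$$\tfrac12\sigma_l\le\sum_kb_k\gamma(k,l)\le2\sigma_l.$$
By Theorem 3.2 and disjoint unions, the vector in the middle is a limit of positive multiples of surplus vectors of simple graphs. Multiplying it by $9/20$ and taking a sufficiently close approximation gives the result. □

We do not determine the exact joint range of three or more surpluses, which involves further inequalities. For example, give optimal $k$- and $l$-cuts disjoint label sets, and let each vertex independently use the first with probability $k/(k+l)$ and the second otherwise. This yields $(k+l)^2s_{k+l}\ge k^2s_k+l^2s_l$. The triple $(s_2,s_3,s_5)=(\frac14,\frac2{11},\frac2{25})$ violates this inequality, although it satisfies those of Theorem 3.2.

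### 3.2 Discrete complex quadratic maximization

For a Hermitian matrix $Q$ with $\operatorname{tr}Q=0$, let $v_m(Q)$ be the optimal value of the model of [10],
$$\text{(DQP)}\qquad\max\ \ z^HQz\qquad\text{s.t. } z_u^m=1\text{ for all }u.$$
For $m\ge4$ this is no longer a cut problem. The analogue of Theorem 3.2 is simpler, since it reduces to plane geometry.

**Theorem 3.4** *Let $k\ge2$, $l\ge3$, $N=\operatorname{lcm}(k,l)$ and $\rho=\cos(\pi/l)/\cos(\pi/N)$. Then $v_l(Q)\ge\rho^2v_k(Q)$ for every traceless Hermitian $Q$. No larger constant is valid in all dimensions.*

**Proof.** Let $\Pi$ be the convex hull of the $l$-th roots of unity. A number $\xi$ satisfies $\xi\zeta\in\Pi$ for every $k$-th root of unity $\zeta$ exactly when
$$\operatorname{Re}(\xi\eta e^{-\mathrm i\pi/l})\le\cos(\pi/l)\quad\text{for every $N$-th root of unity }\eta.$$
These inequalities define a regular $N$-gon of circumradius $\rho$. Let $\xi$ be one of its vertices.

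Deleting the diagonal of $Q$ does not change the objective. Given an optimal $z$ for $m=k$, round independently, as in [3, 10], to $l$-th roots of unity with means $\xi z_u$. The expected objective value is $\rho^2v_k(Q)$.

For sharpness, let $e=k^{-1/2}(1,\omega,\dots,\omega^{k-1})^T$, where $\omega$ is a primitive $k$-th root of unity, and put $R=(1+\lambda)ee^H-\lambda I$ with $\lambda>0$. Let $Q_n$ be $n^{-2}R\otimes J_n$ with its diagonal deleted, where $J_n$ is the all-one matrix. If $y$ is the vector of the $k$ block averages of a unimodular vector $z$, then
$$z^HQ_nz=|e^Hy|^2-\lambda\operatorname{dist}(y,\mathbf Ce)^2-\tfrac1n\operatorname{tr}R.$$
The choice $y=\sqrt k\,e$ gives $v_k(Q_n)\ge k-o(1)$. Hence any valid constant $c>0$ satisfies
$$ck\le\max_{y\in\Pi^k}\big(|e^Hy|^2-\lambda\operatorname{dist}(y,\mathbf Ce)^2\big).$$
As $\lambda\to\infty$, every limit point of the maximizers lies in $\Pi^k\cap\mathbf Ce$, where $|e^Hy|^2\le k\rho^2$. Thus $c\le\rho^2$. □

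For $(k,l)=(2,3)$ the constant is $\frac13$, in place of the factor $\frac14$ that led to (1).

## A Proof of Lemma 2.3

It suffices to treat $\mu>0$. Indeed, all optimal solutions lie in $[0,1]^{p\times q}$, so the case $\mu=0$ follows by approaching $B$ from above and taking a limit point. We write $f$ and $E$ for $f_{A,B}$ and $E_{A,B}$.

Say that row $a$ *owns* column $j$ if $X_{aj}$ is the only positive entry of that column. Likewise, column $j$ owns row $a$ if $X_{aj}$ is the only positive entry of that row. If every row owns a column, then a permutation of the columns gives the required form.

**The case $B\ge1$.** We shift weight as in Motzkin and Straus [14]. Take an optimal $X$ with the fewest positive entries. A direction $H$ that transfers a unit of weight between two entries of one column has $E(H)=2-2B\le0$, so $f$ is convex along it. If both entries were positive, one endpoint of the feasible segment would be optimal and have fewer positive entries. Hence each column has at most one positive entry, and every nonzero row owns a column.

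If some row is zero, then no row has two positive entries, since moving one of them within its column to the zero row would increase $f$. In that case $X$ has at most one positive entry in each row and column. As $p\le q$, a permutation of the columns again gives the required form.

**The case $B<1$.** Let $X$ be any optimal solution. The assumptions on $A$ and $B$ are now symmetric, and the four steps below do not use $p\le q$. Each therefore also holds with rows and columns interchanged.

*Step 1. If $X_{bj}>0$ is a largest entry of row $b$, and row $b$ does not own column $j$, then $c_j>r_b$.*

Otherwise Lemma 2.2 would increase $\|X\|^2$ with the margins fixed. Since $\mu>0$, this would increase $f$.

*Step 2. If row $a$ owns some column, and $X_{aj},X_{bj}>0$ with $b\ne a$, then $r_b>c_j$.*

Let row $a$ own column $i$, so that $i\ne j$, and put $w=X_{aj}$. The equality $g_{ai}=g_{aj}$ reads
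$$(1-A)X_{ai}=Bc_j-\mu w=(1-A)c_j+\mu(c_j-w).$$
Thus $X_{ai}\ge c_j$, and so $r_a\ge c_j+w$. Since $\mu<A$, the equality $g_{aj}=g_{bj}$ gives
$$A(r_a-r_b)=\mu(w-X_{bj})<Aw.$$
Therefore $r_b>r_a-w\ge c_j$.

Call a row *weak* if it is zero, or if it is owned by a column with at least two positive entries. Define weak columns symmetrically.

*Step 3. If no row is weak, then every row owns a column.*

Suppose not. Among the rows that own no column, choose $b$ with $r_b$ largest. This row is nonzero. Let $X_{bj}$ be a largest entry in it. Then column $j$ has at least two positive entries, and $c_j>r_b$ by Step 1.

Let $X_{aj}$ be a largest entry of column $j$. Since row $a$ is not weak, column $j$ does not own it. The transpose of Step 1 gives $r_a>c_j>r_b$. Hence $a\ne b$, and by the choice of $b$, row $a$ owns a column. Step 2 now gives $r_b>c_j$, a contradiction.

*Step 4. There cannot be both a weak row and a weak column.*

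Suppose that row $b$ and column $j'$ are weak. Each has at most one positive entry, so $r_b,c_{j'}\le1$. If either is zero, then $g_{bj'}\le\max\{A,B\}<1$, contrary to (4).

Thus row $b$ has its only positive entry in a column $j$, and that column has another positive entry $w=X_{aj}$. Likewise, column $j'$ has its only positive entry in a row $b'$, and that row has another positive entry $y=X_{b'i}$. Counting positive entries shows that $b\ne b'$ and $j\ne j'$. Row $b'$ owns a column and $r_b<c_j$, so Step 2 forces $X_{b'j}=0$. It follows that the rows $a,b,b'$ are distinct, and so are the columns $i,j,j'$.

From $g_{bj}=1$ and $g_{b'j'}=1$ we obtain
$$c_j=1+(1-B)(c_j-X_{bj})\ge1+(1-B)w,\qquad r_{b'}\ge1+(1-A)y.$$
From $g_{aj}=1$ and $g_{b'i}=1$ we obtain
$$Ar_a=1+\mu w-Bc_j,\qquad Bc_i=1+\mu y-Ar_{b'}.$$
Since $g_{ai}\le Ar_a+Bc_i$, these relations imply
$$1-g_{ai}\ \ge\ \mu(1-w-y)+B(1-B)w+A(1-A)y. \tag{10}$$

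Let $H$ be the matrix whose nonzero entries are
$$H_{ai}=1,\qquad H_{aj}=H_{b'i}=-1,\qquad H_{bj}=B,\qquad H_{b'j'}=A.$$
Then
$$E(H)=3+A^2+B^2-2A(1+A)-2B(1+B)=A(1-A)+B(1-B)-3\mu.$$
With $\delta=\min\{w,y\}>0$, the matrix $X+\delta H$ is nonnegative. We have $g=1$ at every position in the support of $H$ except possibly $(a,i)$. Hence, by (10),
$$\begin{aligned}\frac{f(X+\delta H)-f(X)}\delta&=2(1-g_{ai})-\delta E(H)\\ &\ge\mu(2-2w-2y+3\delta)+B(1-B)(2w-\delta)+A(1-A)(2y-\delta)\\ &\ge\mu\big(2-2\max\{w,y\}+\delta\big).\end{aligned}$$
The last expression is positive because $w,y\le1$. This contradicts optimality and proves Step 4.

By Steps 3 and 4, either every row owns a column or every column owns a row. In the first case we are done. In the second, distinct columns own distinct rows, so $q\le p$ and hence $q=p$. The owned rows then exhaust all rows, and $X$ is diagonal after a permutation of its columns. □
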